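# The Effect of Bagging on Variance, Bias, and Mean Squared Error Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buja and Stuetzle showed that bagging changes the variance, squared bias and mean squared error (MSE) of a finite sum of U-statistics at order $N^{-2}$. The change depends on the resampling scheme only through $g=N/M$ (with replacement) or $g=N/M-1$ (without), where $M$ is the resample size. We enlarge their class by regression M-estimators with a convex loss $\rho$ that need not be differentiable, and we let $g$ grow with $N$. For the exact moments we find:

- The variance effect is $O(N^{-2})$ at fixed $g$ if and only if $\rho''$ is square integrable. It is then linear in $g$.
- Otherwise the effect is of larger order and, for large $N$, *always* a reduction. We give its leading term, and show that bagging improves the MSE for every fixed $g$.
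- Every law $g^\beta N^{-1-\beta}$ with $1/2\le\beta<1$ occurs. Quantile regression has $\beta=1/2$, and $L_p$ regression with $1<p<3/2$ has $\beta=p-1/2$.
- In these cases, if the bias has a nonzero leading coefficient, the best resample size is of order $N^{1/(2-\beta)}$ and the MSE gain is of order $N^{-2/(2-\beta)}$.
- Sampling with and without replacement remain equivalent at equal $g$.

## 1 Introduction

Bagging (Breiman 1996) replaces a statistic by its average over resamples. Buja and Stuetzle (2000) computed its second order effect on finite sums of U-statistics. In the published version (2006) they suggested that the equivalence between the two sampling modes holds far more widely. Friedman and Hall (2007) and Chen and Hall (2003) give second order analyses for smooth estimating equations. Gao, Zhang and Wang (2023) treat smooth M-estimators and name nondifferentiable losses as an open problem. First order effects arise in other regimes, such as hard decisions (Bühlmann and Yu 2002) and dimension proportional to $N$ (Koriyama *et al.* 2024).

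We study estimators that are asymptotically linear but not smooth. The closest earlier work concerns quantiles. A bagged sample quantile is a weighted mean of order statistics, and such means are known to beat the sample quantile at second order (Falk 1984; Sheather and Marron 1990). Knight and Bassett found second order gains from averaging subsample quantiles, connected them with bagging, and also considered regression. Fernandes, Guerre and Horta (2021) obtain a related gain in asymptotic MSE by smoothing the quantile regression loss. Thus the idea that averaging helps quantile estimators is not new. Our contribution is an expansion of the exact moments for general convex losses, uniform in the resample size, which shows precisely where the $N^{-2}$ law ends.

A stochastic expansion does not suffice for this. In quantile regression the linear term has size $N^{-1/2}$ and the remainder has size $N^{-3/4}$. Their covariance could therefore be of order $N^{-5/4}$, which would swamp an effect of order $N^{-3/2}$. The main step of our proof is an exact integral formula for this covariance. It builds on the finite sample densities of Koenker and Bassett (1978) and Almudevar, Field and Robinson (2000); see also Portnoy (2012).

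## 2 Resampling for U-Statistics and M-Estimators

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le N$, be i.i.d. with law $F$. Let $W_i$ be the multiplicity of $Z_i$ in a resample of size $M$, and put

$$g=N/M\ \text{ (with replacement)},\qquad g=N/M-1\ \text{ (without)}.$$

Fix $g_0>0$ and $1/2<\alpha<1$. All results hold as $N\to\infty$, uniformly for $g_0\le g\le N^\alpha$.

As in Buja and Stuetzle (2000), U-statistics include their diagonals. Thus $U_W$ is a finite sum of terms

$$M^{-k}\sum_{i_1,\dots,i_k}W_{i_1}\cdots W_{i_k}\,B(Z_{i_1},\dots,Z_{i_k}),$$

with $B$ symmetric and square integrable under every pattern of ties. It estimates a polynomial functional $U(F)$, whose centered influence function we call $u$.

Let $\hat\theta_W$ minimize $\sum W_i\,\rho(Y_i-X_i\cdot\theta)$ over a compact convex set $\Theta$. If there are several minimizers, we take the expectation of the one that maximizes $\xi\cdot\theta$, where $\xi$ is an independent centered Gaussian vector with a fixed nonsingular covariance. For $d=1$ this is the midpoint rule. For fixed $c\in\mathbb R^d$ we study

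$$T_W=U_W+c\cdot\hat\theta_W,\qquad T^{bag}=\mathbf E_W\,T_W .$$

The raw statistic $T$ has all $W_i=1$, and the estimand is $T(F)=U(F)+c\cdot\theta_0$, with $\theta_0$ as in (C1) below.

The choice $c=0$ gives the class of Buja and Stuetzle and requires no further conditions. For $c\ne0$ we assume (C1)–(C4). Here $\psi$ is the right derivative of $\rho$, $e=Y-X\cdot\theta_0$ is the error, and $s_\theta=X\psi(Y-X\cdot\theta)$ is the score.

**(C1)** The loss $\rho$ is convex and Lipschitz, and $X$ is bounded. The point $\theta_0$ is interior to $\Theta$, and $\mathbf E s_{\theta_0}=0$. The conditional density $f(r|x)$ of $e$ and its first two $r$-derivatives are continuous in $r$ and uniformly bounded. The matrix $V=\mathbf E[XX^T\int f(r|X)\,d\psi(r)]$ is nonsingular.

**(C2)** There is a compact interval on each side of which $\psi$ is Lipschitz, and on a neighborhood of which $f$ is uniformly bounded away from zero.

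**(C3)** There is a group $G$, an invertible linear image of some $\mathbb Z^k\times\mathbb R^{d-k}$, such that for $\theta$ near $\theta_0$ the score $s_\theta$ lies a.s. in one fixed coset of $G$. For these $\theta$, the law of the sum of a fixed number of independent copies of $s_\theta$ dominates a fixed positive multiple of a law $\Pi$. This $\Pi$ has a smooth compactly supported density on a coset of $G$, and is not carried by a coset of a smaller closed subgroup.

**(C4)** The function $\theta\mapsto\mathbf E[u\,c^TV^{-1}s_\theta]$ has a second order Taylor expansion at $\theta_0$. This is void if $U=0$.

The linear model may be misspecified, and the errors may be heteroscedastic. If $e$ is bounded, the Lipschitz condition costs nothing, because $\rho$ can be continued linearly beyond the range of the residuals.

Condition (C3) is a Cramér condition that allows lattice coordinates. It holds in two main situations.

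- *Any design, if $\rho''$ is continuous and positive on some interval where $f$ is uniformly bounded away from zero.* Take $G=\mathbb R^d$. When $X_1,\dots,X_d$ lie near linearly independent support points, the sum of their scores has density bounded below on a fixed ball.
- *Quantile regression,* $\psi(r)=\tau-1_{r<0}$, *with* $X=(X',X'')$. Here $X'=1$, or else $X'$ is integer valued and $\tau$ is rational. The part $X''$, if present, has a density bounded below on some ball given each value of $X'$. Take for $G$ the lattice generated by the differences of the values of $X'\psi$, times the space of $X''$. One copy of the score suffices.

**Notation:** Let $\Sigma=\mathrm{Cov}(s_{\theta_0})$, which is nonsingular by (C3). Let $\Omega=V^{-1}\Sigma V^{-1}$, and let $\zeta\sim\mathcal N(0,\Omega)$ be independent of $(X,Y)$. Define

$$\omega(t)=\int\{\psi(r+t)-\psi(r)\}^2dr,\qquad 
\mathcal R(t)=\tfrac12\,\mathbf E\Big[(c^TV^{-1}X)^2\big\{\psi(e+\sqrt{2t}\,X\cdot\zeta)-\psi(e)\big\}^2\Big].$$

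We call $T$ *smooth* if $c=0$ or the distributional derivative $\rho''$ belongs to $L^2(\mathbb R)$. Otherwise we call it *rough*.

**Proposition 1:** *If $T$ is rough, then as $t\downarrow0$ we have $\mathcal R(t)\asymp\omega(\sqrt t)$, $\mathcal R(t)/t\to\infty$ and $\mathcal R(t)=O(\sqrt t)$.*

The proof is in Section A1 of the appendix.

## 3 Variance

**Proposition 2:** *For both sampling modes,*

$$\mathrm{Var}(T^{bag})-\mathrm{Var}(T)=
\begin{cases}
\dfrac{g}{N^2}\,\{2T_{\rm Var}+o(1)\} & \text{if $T$ is smooth},\\[2ex]
-\dfrac1N\,\mathcal R\Big(\dfrac gN\Big)\{1+o(1)\} & \text{if $T$ is rough}.
\end{cases}$$

*The constant $T_{\rm Var}$, given in (16), depends on neither $g$ nor the mode. In particular, for bounded $g$ the effect is $O(N^{-2})$ if and only if $T$ is smooth.*

The proof occupies Sections A1–A7.

For $c=0$ and kernels $A,B$ of orders one and two, $T_{\rm Var}=\mathrm{Cov}(A_X+2B_X,\,B_{X,X}-2B_X)$ in the notation of Buja and Stuetzle (2000). This agrees with their Section A4; their main text omits the last factor 2. This constant can have either sign, whereas $\mathcal R$ is a mean square.

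## 4 Bias

Let $b_U(F)$ be the sum, over the kernels of $U$ of order $k\ge2$, of

$$\tbinom k2\{\mathbf E B(Z_1,Z_1,Z_2,\dots,Z_{k-1})-\mathbf EB(Z_1,\dots,Z_k)\}.$$

Put $b=b_U+c\cdot b_\rho$ and $T_{\rm Bias}=b^2$, where

$$b_\rho=-\tfrac12V^{-1}\mathbf E\Big[X\Big\{X^T\Omega X\int f'(r|X)\,d\psi(r)+X^TV^{-1}X\int f(r|X)\,d(\psi^2)(r)\Big\}\Big].$$

Lattice effects can make the bias oscillate with $M$, as they do for a sample quantile. They are excluded by the following condition, which holds automatically for smooth $T$ (Section A5).

**(C5)** Either $c=0$, or $G=\mathbb R^d$, or we have quantile regression as above with $X'=1$ and $d\ge2$.

**Proposition 3:** *For both modes, $\mathrm{Bias}(T^{bag})=O(g/N)$ and $\mathrm{Bias}(T)=O(1/N)$. Under (C5), $\mathrm{Bias}(T^{bag})=(1+g)\{b+o(1)\}/N$ and*

$$\mathrm{Bias}^2(T^{bag})-\mathrm{Bias}^2(T)=\frac{g^2+2g}{N^2}\,\{T_{\rm Bias}+o(1)\}.$$

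See Section A8 for the proof. For unbagged estimators, bias expansions are given by Rilstone, Srivastava and Ullah (1996) in the smooth case and by Franguridi, Gafarov and Wüthrich (2021) for quantile regression.

## 5 Mean Squared Error

Adding Propositions 2 and 3 gives:

**Proposition 4:** *Under (C5), for both modes,*

$$MSE(T^{bag})-MSE(T)=\frac{g^2+2g}{N^2}\{T_{\rm Bias}+o(1)\}+
\begin{cases}2gT_{\rm Var}/N^2&\text{if $T$ is smooth},\\ -\{1+o(1)\}\,\mathcal R(g/N)/N&\text{if $T$ is rough}.\end{cases}$$

*Without (C5), the first term is replaced by $O(g^2/N^2)$. Hence, with or without (C5), bagging with bounded $g$ strictly improves the MSE of every rough statistic for all large $N$.*

The last statement uses $\mathcal R(t)/t\to\infty$.

## 6 Comparison of Sampling With and Without Replacement

The agreement between the modes extends from the moments to the bagged statistics themselves.

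**Proposition 5:** *Suppose $g_{with}/g_{w/o}\to1$. Then $\mathrm{Var}(T^{with}-T^{w/o})$ is $o(g/N^2)$ for smooth $T$, and $o(\mathcal R(g/N)/N)$ for rough $T$. The two means differ by $O(g/N)$, and by $o(g/N)$ under (C5).*

The variance statement is proved in Section A7, and the rest follows from Proposition 3. For instance, for rough $T$ the mean squared distance between conventional bootstrap bagging and half-sampling is negligible relative to the gain that either achieves.

## 7 Choice of Resample Size

For smooth $T$, the criteria in Corollary 5 of Buja and Stuetzle (2000) carry over. For rough $T$, the best $g$ can grow as a power of $N$.

**Corollary 6:** *Assume (C5), $T_{\rm Bias}>0$, and $\mathcal R(t)\sim T_{\rm R}\,t^\beta$ with $T_{\rm R}>0$ and $1/2\le\beta<1$. Put*

$$g^{max}=\big(T_{\rm R}N^{1-\beta}/T_{\rm Bias}\big)^{1/(2-\beta)} .$$

*For large $N$, bagging improves the MSE if $\limsup g/g^{max}<1$, and worsens it if $\liminf g/g^{max}>1$. Within our range of $g$, the best choice satisfies*

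$$g^{opt}\sim(\beta/2)^{1/(2-\beta)}g^{max},\qquad M^{opt}\asymp N^{1/(2-\beta)}.$$

*Its gain is asymptotic to $(1-\beta/2)\,T_{\rm R}\,(g^{opt})^\beta N^{-1-\beta}\asymp N^{-2/(2-\beta)}$.*

Indeed, $g/N^2=o(g^\beta N^{-1-\beta})$ uniformly. So the MSE difference is $T_{\rm Bias}\,g^2N^{-2}-T_{\rm R}\,g^\beta N^{-1-\beta}$, up to a uniform factor $1+o(1)$ on each term. The corollary records the zero and the minimum of this function.

## 8 Examples

**Quantile regression.** Here $\mathbf E[\{\psi(e+t)-\psi(e)\}^2|X]=f(0|X)|t|+O(t^2)$. Therefore

$$\mathrm{Var}(T^{bag})-\mathrm{Var}(T)\sim-\frac{\sqrt g}{\sqrt\pi\,N^{3/2}}\;\mathbf E\big[(c^TV^{-1}X)^2f(0|X)(X^T\Omega X)^{1/2}\big].$$

Bagging improves the MSE whenever $g=o(N^{1/3})$. Under the assumptions of Corollary 6, $M^{opt}\asymp N^{2/3}$ and the gain is of order $N^{-4/3}$. For $X=1$ and $U=0$, the relative variance reduction is $\{g/(\pi N\tau(1-\tau))\}^{1/2}$. This agrees with the Gaussian kernel quantile estimator of bandwidth $\{g\tau(1-\tau)/N\}^{1/2}$ (Sheather and Marron 1990).

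**$L_p$ regression.** Let $\rho(r)=|r|^p/p$, with bounded errors and $f$ bounded away from zero near the origin. For $1<p<3/2$, the substitution $r\mapsto|t|r$ and dominated convergence give $\beta=p-1/2$ and

$$T_{\rm R}=\tfrac12k_p\,\mathbf E\big[(c^TV^{-1}X)^2f(0|X)\,|\sqrt2X\cdot\zeta|^{2p-1}\big].$$

Here $k_p=\int\{\psi(r+1)-\psi(r)\}^2dr<\infty$ is computed with $\psi(r)=\mathrm{sign}(r)|r|^{p-1}$. For $p=3/2$ we have $\omega(t)\asymp t^2\log(1/t)$, so the variance reduction has order $gN^{-2}\log(N/g)$. For $p>3/2$, as for Huber's loss, the statistic is smooth. The exponent $3/2$ is familiar from Bahadur–Kiefer remainders (Arcones 1996).

## 9 Conclusions

The correspondence between the sampling modes survives the loss of smoothness, and so does the quadratic cost in squared bias. The order $N^{-2}$ and the undetermined sign of the variance effect do not: within our class, both end exactly when $\rho''$ leaves $L^2$.

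The results assume fixed dimension and averaging over all resamples, and they do not cover trees. For pure U-statistics and bounded $g$, the remainder $O(N^{-3})$ of Buja and Stuetzle is sharper than the one stated here.

## Appendix

We first work conditionally on $W$ (Sections A2–A6) and then average over $W$ (Sections A7–A8). All expansions also apply to the raw statistic, viewed as sampling without replacement with $g=0$.

An affine change of parameter lets us take $\theta_0=0$ and $V=I$, so that $Y=e$ and $\Omega=\Sigma$. It changes the covariance of $\xi$, which was arbitrary. We write $C,\eta$ for positive constants, and $\tilde O$ for bounds up to powers of $\log N$. *Negligible* means $O(N^{-k})$ for every $k$. *With overwhelming probability* (w.o.p.) means outside an event of negligible probability. Put

$$v=\frac{1+g}N\asymp\frac1M,\quad v_W=\frac{\sum W_i^2}{M^2},\quad \kappa=Mv_W,\quad \varepsilon=\omega(M^{-1/2}),\quad r_M=\frac{\log^2N}{\sqrt M},$$

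$$h=u+c\cdot s_0,\qquad H=\sum_{i\le N}h(Z_i).$$

### A1. Preliminaries

**The modulus.** With the finite measure $\mu=d\psi$,

$$\omega(t)=\iint(|t|-|r-r'|)_+\,\mu(dr)\mu(dr').$$

Thus $\omega$ is convex, and $\sqrt\omega$ is subadditive by the triangle inequality. It follows that

$$\omega(\lambda t)\le4(\lambda+\lambda^2)\,\omega(t)\quad(\lambda>0),\qquad \eta t^2\le\omega(t)\le Ct\quad(0\le t\le1).\tag{1}$$

An interval of length $t$ has squared $\mu$-mass at most $\omega(2t)/t$. If $\psi$ jumps, then $\omega(t)\asymp t$. If $\omega(t)/t^2$ is bounded along a sequence $t\to0$, the difference quotients of $\psi$ have a weak limit point in $L^2$, so $\rho''\in L^2$. Hence in the rough case $\omega(t)/t^2\to\infty$ and $M\varepsilon\to\infty$.

**Proof of Proposition 1.** Boundedness of $f$ and (1) give $\mathcal R(t)\le C\omega(\sqrt t)$. Let $\omega_0$ be the modulus of $\mu$ restricted to the interval in (C2). Then $\omega(t)\le2\omega_0(t)+Ct^2$, so $\omega_0\ge\omega/3$ near zero. For small $t$, (C2) now gives

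$$\mathbf E[\{\psi(e+t)-\psi(e)\}^2|X]\ge\eta\,\omega(t).$$

With positive probability, $|c\cdot X|$ and $|X\cdot\zeta|$ both lie between two positive constants. Together with (1), this gives $\mathcal R(t)\ge\eta\,\omega(\sqrt t)$. The other claims follow from the facts above. ∎

**Good weights.** Call $W$ *good* if:

- $\max W_i\le\log N$, and at least $\eta M$ weights equal one;
- $\sum W_i^k\le CM$ for the finitely many $k$ used below;
- $v_W=v+\tilde O(M^{-3/2})$.

Without replacement, every $W$ is good. With replacement, $W$ is good w.o.p. Indeed, $P(W_i\ge k)\le(M/N)^k/k!$ with $M/N\le C$. The expected number of singletons is $M(1-1/N)^{M-1}$, and $\mathbf Ev_W=v-1/(MN)$. Concentration follows from the bounded differences inequality in the $M$ draws, applied to the number of singletons and to $\sum\min(W_i,\log N)^k$.

For arbitrary $W$, all conditional moments used below are at most polynomial in $N$. Bad weights therefore contribute negligibly. In Sections A2–A6, $W$ is fixed and good, and all bounds are uniform in $W$.

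**Lemma 1:** *If $R_W$ depends on the data only through the $Z_i$ with $W_i>0$, then $\mathrm{Var}(\mathbf E_WR_W)\le(M/N)\,\mathbf E\,\mathrm{Var}(R_W|W)$.*

*Proof.* This is a variant of Hoeffding's (1948) bound. The orthogonal component $R_{W,J}$ indexed by a nonempty set $J$ vanishes unless $W_i>0$ for all $i\in J$. That event has probability at most $M/N$. By Cauchy–Schwarz, $\|\mathbf E_WR_{W,J}\|_2^2\le(M/N)\,\mathbf E_W\|R_{W,J}\|_2^2$. Sum over $J$. ∎

### A2. The U-Statistic Part

Let $u_1$ be the influence function of the polynomial functional $b_U$. For a fixed degenerate kernel $u_2$,

$$\mathbf EU_W=U(F)+v_Wb_U+O(M^{-2}),\qquad \mathrm{Cov}(H,U_W)=\mathbf E[hu]+v_W\mathbf E[hu_1]+O(M^{-2}),\tag{2}$$

$$U_W-\mathbf EU_W=\frac1M\sum W_i\,u(Z_i)+\frac1{M^2}\sum_{i\ne j}W_iW_j\,u_2(Z_i,Z_j)+O_{L^2}(M^{-3/2}).\tag{3}$$

To see this, sort the index tuples of a kernel of order $k$ by their pattern of ties. A pattern with $k-l$ distinct indices has total weight $O(M^{-l})$. Each of the $\binom k2$ patterns with $l=1$ has weight $v_W+O(M^{-2})$, and all weights sum to one. This gives the mean. The covariance of $H$ with a single kernel term is the inner product of $h$ with the influence function of that term's expectation. This gives the rest of (2).

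For (3), take the Hoeffding decomposition of each pattern. Its component of degree $j\ge1$ has variance $O(M^{-j-2l})$, so only $l=0$ and $j\le2$ matter. There the coefficient of an index set $J$ is a fixed multiple of $\prod_J(W_i/M)\,\{1+O(\sum_JW_i/M)\}$. The error terms have total variance $O(M^{-3})$.

### A3. Mean Square Expansion of the M-Estimator

Write $m(\theta)=\mathbf Es_\theta$, $V(\theta)=-\nabla m(\theta)$ and $\Sigma(\theta)=\mathrm{Cov}(s_\theta)$. By (C1) these are twice continuously differentiable, and

$$m(\theta)=-\theta+Q(\theta)+O(|\theta|^3),\qquad Q(\theta)=-\tfrac12\mathbf E\Big[X(X\cdot\theta)^2\int f'\,d\psi\Big].$$

Put $S(\theta)=\sum W_is_\theta(Z_i)$, $L=S(0)/M$ and $\delta_\theta=s_\theta-s_0-m(\theta)$. Superscripts on $L$ indicate omitted summands. Define

$$\Gamma_W=\frac1M\sum W_i\,\delta_{L^{(i)}}(Z_i).$$

Let $\hat\theta(z)$ denote any minimizer after $z\cdot\theta$ is subtracted from the criterion.

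**Lemma 2:** *W.o.p., $|\hat\theta(z)|<r_M$ for all $|z|\le\sqrt M$. Moreover,*

$$\hat\theta_W=L+Q(L)+\Gamma_W+y_W(L)/M+o_{L^2}\big(\sqrt{\varepsilon/M}\big).$$

*The functions $y_W$ are nonrandom and uniformly bounded. If $\rho''\in L^2$, they are equicontinuous at zero.*

*Proof.* Suppose $|\Delta_i|\le C\mu([Y_i'-t,Y_i'+t])$, where $\Delta_i$ and $Y_i'$ are functions of $Z_i$, and $Y_i'$ has a bounded density. Then

$$\mathbf E|\Delta_i|\le Ct,\qquad \mathbf E|\Delta_i|^2\le C\omega(t),\qquad |\Delta_i|^2\le C\omega(t)/t .$$

For $t\ge1/M$, Bernstein's inequality gives $\sum W_i(\Delta_i-\mathbf E\Delta_i)=\tilde O(\sqrt{M\omega(t)})$ w.o.p. Apply this to score increments between points of a grid of mesh $M^{-2}$. Apply it also to the envelopes of the increments over grid cells, whose means are $O(M^{-2})$. We obtain, w.o.p. and uniformly on $\Theta$,

$$\sum W_i\{\delta_\theta(Z_i)-\delta_{\theta'}(Z_i)\}=\tilde O\Big(\sqrt{M\omega(|\theta-\theta'|+1/M)}\Big).\tag{4}$$

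The same envelopes show that every subgradient of the criterion is within $\tilde O(\sqrt{M\omega(1/M)})$ of $-S(\theta)$.

By Hoeffding's inequality, $|S(0)|\le\sqrt M\log N$ w.o.p. By (4), the perturbed criterion then has positive outward derivative on the sphere $|\theta|=r_M$. Convexity gives the first claim.

The first order condition, together with $\omega(1/M)\le C\varepsilon M^{-1/2}$, now yields

$$\hat\theta_W=L+Q(\hat\theta_W)+\frac1M\sum W_i\,\delta_{\hat\theta_W}(Z_i)+\tilde O\big(M^{-1/4}\sqrt{\varepsilon/M}\big).$$

By (4), $\hat\theta_W-L=\tilde O(\sqrt{\varepsilon/M})=\tilde O(M^{-3/4})$. By (4) and (1), replacing $\hat\theta_W$ by $L$ on the right therefore costs $\tilde O(M^{-1/8}\sqrt{\varepsilon/M})$.

To pass from $L$ to $L^{(i)}$, consider the process

$$\sum W_i\big\{\delta_\theta(Z_i)-\delta_{\theta-W_is_0(Z_i)/M}(Z_i)\big\},$$

and let $y_W(\theta)$ be its mean. Then $|y_W|\le C\sum W_i^2/M\le C$. The grid argument applies again, with $t=C\log N/M$. Here we use that $Y+a\psi(Y)$ has a bounded conditional density for $a=a(X)\ge0$, because $y\mapsto y+a\psi(y)$ expands distances. The terms involving $m$ fluctuate by only $\tilde O(M^{-1/2})$. So the process is uniformly within $\tilde O(\sqrt{M\omega(1/M)})$ of $y_W$, w.o.p. Evaluate it at $L$. All terms of the expansion are bounded, so the exceptional events are negligible in $L^2$.

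If $\rho''\in L^2$, write the increments of $\psi$ as integrals of $\rho''$. The same density bound gives

$$|y_W(\theta)-y_W(0)|\le C|\theta|+C\sup_{|t|\le C|\theta|}\|\rho''(\cdot-t)-\rho''\|_{L^1},$$

which tends to zero with $\theta$. ∎

### A4. Two Exact Formulas

Let $\gamma_\sigma$ be the density of $\sigma\xi$, where $0<\sigma\le1$. The minimizer $\hat\theta(\sigma\xi)$ is a.s. unique. As $\sigma\to0$, it converges to the unperturbed minimizer that maximizes $\xi\cdot\theta$. Hence its mean and its covariance with $H$ converge to those of $\hat\theta_W$. It suffices to expand these two quantities uniformly in $\sigma$.

With $\psi^{-1}$ the generalized inverse, put

$$f_\theta(x,a)=f(x\cdot\theta+\psi^{-1}(a)\,|\,x)\;1\{\psi(-\infty)<a<\psi(\infty)\},$$

$$h_\theta(x,a)=\mathbf E\big[h\,\big(1\{0<a<\psi(Y-x\cdot\theta)\}-1\{\psi(Y-x\cdot\theta)<a<0\}\big)\,\big|\,X=x\big].$$

Let $J$ range over the $d$-element subsets of $\{i:W_i>0\}$. Let $X_J$ be the matrix with rows $X_i^T$, $i\in J$, and let $X_J^j$ be the column of $X_J^{-1}$ belonging to $j$. Put $S_J(\theta)=\sum_{i\notin J}W_is_\theta(Z_i)$. For $z\in\mathbb R^d$, let $(a_i)$ solve $\sum_JW_ia_iX_i=z$, and define

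$$k_J(\theta,z)=\mathbf E\Big[|\det X_J|\prod_{i\in J}f_\theta(X_i,a_i)\Big],$$

$$l_J(\theta,z)=\mathbf E\Big[|\det X_J|\sum_{j\in J}X_J^j\,h_\theta(X_j,a_j)\prod_{i\in J\setminus j}f_\theta(X_i,a_i)\Big].$$

Singular $X_J$ contribute zero. Both kernels are uniformly bounded, and so are the first two $\theta$-derivatives of $k_J$. All vanish for $|z|>C\max_JW_i$. A superscript $\sigma$ denotes convolution in $z$ with $\gamma_\sigma$.

**Lemma 3:** *For $\chi\in C^1$ supported in the interior of $\Theta$, and $\lambda\in\mathbb R^d$,*

$$\mathbf E\,\chi(\hat\theta(\lambda+\sigma\xi))=\int\chi(\theta)\sum_J\mathbf E\,k_J^\sigma(\theta,-S_J(\theta)-\lambda)\,d\theta,$$

$$\mathrm{Cov}\big(H,\chi(\hat\theta(\sigma\xi))\big)=\int\nabla\chi(\theta)\cdot\sum_J\mathbf E\,l_J^\sigma(\theta,-S_J(\theta))\,d\theta .$$

*Proof.* First let $\rho$ be smooth with bounded $\rho''>0$. Write $\rho_i''=\rho''(Y_i-X_i\cdot\theta)$ and $\mathcal H=\sum W_i\rho_i''X_iX_i^T$. Samples whose resampled covariates do not span $\mathbb R^d$ contribute zero to both sides, since the perturbed minimizer then lies a.s. on the boundary.

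For the other samples, change variables through $S(\theta)+\lambda+\sigma\xi=0$. The conditional density of the minimizer in the interior is $\det\mathcal H\;\gamma_\sigma(S(\theta)+\lambda)$. By Cauchy–Binet,

$$\det\mathcal H=\sum_J(\det X_J)^2\prod_{i\in J}W_i\rho_i''.$$

Integrate over $Y_i$, $i\in J$, substituting $a_i=\psi(Y_i-X_i\cdot\theta)$. Then substitute $z=\sum_JW_ia_iX_i$, whose Jacobian is $|\det X_J|\prod_JW_i$. This proves the first formula.

For the second, raise the weight $w$ of observation $j$ from $0$ to $W_j$. At $w=0$ the estimator is independent of $h(Z_j)$. While it is interior, its derivative in $w$ is $\mathcal H^{-1}s_\theta(Z_j)$. The same change of variables gives

$$\mathbf E[h(Z_j)\chi(\hat\theta(\sigma\xi))]=\int\!\!\int_0^{W_j}\mathbf E\big[h(Z_j)\,\nabla\chi\cdot\mathrm{adj}(\mathcal H)s_\theta(Z_j)\;\gamma_\sigma\big(S(\theta)+(w-W_j)s_\theta(Z_j)\big)\big]\,dw\,d\theta .$$

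Whatever the value of $w$, Cauchy–Binet gives

$$\mathrm{adj}(\mathcal H)X_j=\sum_{J\ni j}(\det X_J)^2X_J^j\prod_{i\in J\setminus j}W_i\rho_i''.$$

Substitute $a_j=w\,\psi(Y_j-X_j\cdot\theta)/W_j$, treat the other indices as before, and sum over $j$.

For general $\rho$, convolve with a Gaussian of vanishing variance. The a.s. unique minimizers converge, and $\psi$ and $\psi^{-1}$ converge almost everywhere. In the variables $a_i$, and for fixed $\sigma$, dominated convergence applies to both formulas. ∎

### A5. Fourier Reduction and Cancellation of Lattice Terms

Hats denote Fourier transforms with kernel $e^{it\cdot z}$. Define

$$\varphi_\theta(t)=\mathbf Ee^{it\cdot s_\theta},\qquad 
\mathbf A_\theta(t)=\mathbf E\Big[XX^T\!\int e^{ia\,t\cdot X}f_\theta(X,a)\,da\Big],\qquad 
\mathbf B_\theta(t)=\mathbf E\Big[h\,s_\theta\int_0^1e^{ia\,t\cdot s_\theta}da\Big].$$

Then $\mathbf A_\theta(0)=V(\theta)$. We write $C_h(\theta)=\mathbf B_\theta(0)=\mathbf E[hs_\theta]$. Two identities will be needed:

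$$\mathbf A_\theta(t)\,t=i\nabla_\theta\varphi_\theta(t),\qquad i\,t\cdot\mathbf B_\theta(t)=\mathbf E[he^{it\cdot s_\theta}].\tag{5}$$

The second is immediate from $\mathbf Eh=0$. The first follows by differentiation for smooth $\rho$, and its integrated form passes to the limit.

By multilinearity, $\hat k_J(\theta,t)$ and $\hat l_J(\theta,t)$ are the coefficients of the monomial $\prod_Jx_j$ in

$$\det\Big(\sum_Jx_jW_j\mathbf A_\theta(W_jt)\Big)\quad\text{and}\quad \mathrm{adj}\Big(\sum_Jx_jW_j\mathbf A_\theta(W_jt)\Big)\sum_Jx_jW_j\mathbf B_\theta(W_jt).\tag{6}$$

Let $G^\perp=\{t:t\cdot G\subset2\pi\mathbb Z\}$.

**Lemma 4:** *For $\theta$ near zero and $0\ne t_0\in G^\perp$, we have $\hat k_J(\theta,t_0)=0$ and $\hat l_J(\theta,t_0)=0$. If such a $t_0$ exists, then $\psi$ has a jump.*

*Proof.* By (C3), $e^{iW_jt_0\cdot s_\theta}$ is a.s. a constant independent of $\theta$. By (5), $t_0$ lies in the kernel of each symmetric matrix $\mathbf A_\theta(W_jt_0)$, and $t_0\cdot\mathbf B_\theta(W_jt_0)=0$. So the determinant in (6) vanishes, and the adjugate is a multiple of $t_0t_0^T$. This proves the first claim.

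Suppose $\psi$ were continuous. For almost every $x$ with $t_0\cdot x\neq0$, it would take values in a discrete set on the open set $\{f(\cdot|x)>0\}$. It would then be locally constant there, which gives $t_0^TVt_0=0$, a contradiction. ∎

We apply Lemma 3 with a fixed $\lambda\in G$. We take $\chi$ supported in a small fixed ball, and equal near zero either to $1$ or to a coordinate of $\theta$. There are three reductions.

*Localizing $\theta$.* For $|\theta|>r_M$ in this ball, $|\mathbf ES_J(\theta)|\ge Mr_M/3$. By Hoeffding's inequality, $|S_J(\theta)|>\sqrt M$ w.o.p. The smoothed kernels are bounded and have Gaussian tails beyond radius $C\log N$. Hence this region is negligible.

*Splitting the law of $S_J$.* Group the observations of weight one into blocks as in (C3), and write the law of each block as a mixture with component $\Pi$. Except with probability $e^{-\eta M}$, at least $\eta M$ blocks are drawn from $\Pi$. Since the kernels are bounded, we may discard the exceptional part. The transform of the remaining measure is at most $|\hat\Pi(t)|^{\eta M}$ in modulus. It is also within $e^{-\eta M}$ of $\prod_{j\notin J}\varphi_\theta(W_jt)$.

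*Localizing $t$.* Apply Fourier inversion, and fold the integral over $G^\perp$ onto a centered fundamental domain. Let $z_J+G$ be the coset that carries $S_J$. By Poisson summation, folding replaces $\widehat{k_J^\sigma}$ by

$$\tilde k_J(\theta,t)=\sum_{t_0\in G^\perp}e^{it_0\cdot z_J}\,\widehat{k^\sigma_J}(\theta,t+t_0)=\int_{G-z_J}k_J^\sigma(\theta,z)\,e^{it\cdot z}\,dz,\tag{7}$$

where $dz$ is a suitably normalized Haar measure. Define $\tilde l_J$ likewise. The last expression bounds $\tilde k_J$, $\tilde l_J$ and their $t$-derivatives by constants times powers of $\max_JW_j$, uniformly in $\sigma$. For $\tilde k_J$, two $\theta$-derivatives may be taken as well. On the fundamental domain, $\hat\Pi$ is integrable and $|\hat\Pi(t)|\le1-\eta\min(|t|^2,1)$. So the region $|t|>r_M$ is negligible.

On the box $|\theta|,|t|\le r_M$ define

$$\Phi=\prod_j\varphi_\theta(W_jt),\qquad D=\sum_J\frac{\tilde k_J}{\prod_J\varphi_\theta(W_jt)},\qquad D^h=\sum_J\frac{\tilde l_J}{\prod_J\varphi_\theta(W_jt)},\qquad q=\frac{D^h}D.$$

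The functions $D$, $D^h$ and the derivatives just mentioned are $O(M^d)$. At $t=0$, Lemma 4 removes every term of (7) with $t_0\ne0$. Since $d!\sum_J\prod_JW_j=M^d\{1+O(1/M)\}$, formula (6) gives

$$D(\theta,0)=M^d\det V(\theta)\,\{1+O(1/M)\},\qquad q(\theta,0)=V(\theta)^{-1}C_h(\theta).\tag{8}$$

The second identity is exact. In particular, $D/M^d\to1$ uniformly on the box.

Let $\langle\cdot\rangle$ denote integration over the box against the complex measure $\nu=(2\pi)^{-d}\Phi D\,d\theta\,dt$. Lemmas 2 and 3 and the three reductions show that, up to negligible errors,

$$\langle e^{it\cdot\lambda}\rangle=1\ \ (\lambda\in G\text{ fixed}),\qquad \mathbf E\hat\theta(\sigma\xi)=\langle\theta\rangle,\qquad \mathrm{Cov}(H,\hat\theta(\sigma\xi))=\langle q\rangle.\tag{9}$$

Finally, put

$$\mathcal A=\sum_j\frac{W_j\mathbf A_\theta(W_jt)}{\varphi_\theta(W_jt)},\qquad \mathcal B=\sum_j\frac{W_j\mathbf B_\theta(W_jt)}{\varphi_\theta(W_jt)}.$$

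By (6), the parts of $D$ and $D^h$ that come from $t_0=0$ are

$$\hat\gamma_\sigma(t)\{\det\mathcal A+O(M^{d-1})\}\quad\text{and}\quad\hat\gamma_\sigma(t)\{\mathrm{adj}(\mathcal A)\mathcal B+O(M^{d-1})\}.\tag{10}$$

The errors come from repeated indices, and their $t$-derivatives obey the same bound.

### A6. Mean, and Covariance with the Linear Term

Let $\zeta_W\sim\mathcal N(0,v_W\Sigma)$, with density $n(\theta)$. Taylor expansion on the box gives

$$\log\Phi=-iMt\cdot\theta-\tfrac12M\kappa\,t^T\Sigma t+MP_3(\theta,t)+\tilde O(1/M),\qquad D/M^d=1+P_1(\theta,t)+\tilde O(1/M).$$

Here $P_j$ denotes a homogeneous polynomial of degree $j$ with bounded coefficients. The box has volume $\tilde O(M^{-d})$. Hence $\nu$ has total variation $\tilde O(1)$, and in total variation

$$\nu=(1+P_1+MP_3)\,\nu_0+\tilde O(1/M),\qquad \nu_0=(M/2\pi)^de^{-iMt\cdot\theta-M\kappa t^T\Sigma t/2}\,d\theta\,dt.$$

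The $t$-integral of $\nu_0$ over $\mathbb R^d$ is $n(\theta)$. A factor $it$ acts on it as $-M^{-1}\nabla_\theta$. The Gaussian tails beyond $r_M$, first in $t$ and then in $\theta$, are negligible. So, with $L^1$ errors $\tilde O(1/M)$, the $\theta$-marginals of $\nu$ and of $it\,\nu$ are

$$n(\theta)\{1+M^{-1/2}P(\sqrt M\theta)\}\qquad\text{and}\qquad n(\theta)(\kappa\Sigma)^{-1}\theta,\tag{11}$$

where $P$ is a polynomial with bounded degree and coefficients. In addition,

$$\langle tt^T\rangle=\tilde O(M^{-3/2}),\qquad\langle t\rangle=\tilde O(M^{-3/2}).\tag{12}$$

The first bound holds because $\int\nabla^2n=0$. The second follows from the first by expanding $\langle e^{it\cdot\lambda}-1\rangle$ in (9), for $d$ linearly independent $\lambda\in G$.

**Lemma 5:** *$\mathbf E\hat\theta_W=O(1/M)$. Under (C5), $\mathbf E\hat\theta_W=v_Wb_\rho+o(1/M)$.*

*Proof.* The function $\Phi$ is negligible on $|t|=r_M$. By the divergence theorem, $\langle\nabla_t\log(\Phi D)\rangle$ is therefore negligible. On the box,

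$$-i\nabla_t\log(\Phi D)=Mm(\theta)+M\kappa\Sigma(\theta)\,it+MP_2(t)-i\nabla_t\log D(0,0)+\tilde O(M^{-1/2}).$$

Put $b_1=\frac12\mathbf E[X|X|^2\int f\,d(\psi^2)]$. Differentiation gives $\mathrm{div}\,\Sigma(0)=-2b_1$. By (11) and (12), $\langle\Sigma(\theta)\,it\rangle=-2b_1/M+\tilde O(M^{-3/2})$. Hence

$$M\langle\theta\rangle=\kappa\,\mathbf EQ(\zeta)-2\kappa b_1-i\nabla_t\log D(0,0)+\tilde O(M^{-1/2})=O(1).$$

If $G=\mathbb R^d$, then (10) gives $-i\nabla_t\log D(0,0)=\kappa b_1+O(1/M)$. The claim follows because $b_\rho=\mathbf EQ(\zeta)-b_1$.

In the quantile case of (C5), $t_0\cdot X$ is a nonzero multiple of $2\pi$ for $0\neq t_0\in G^\perp$, and $f_0(x,\cdot)$ is constant on $(\tau-1,\tau)$. So $\mathbf A_0(W_jt_0)=0$. By (6), $\hat k_J(0,\cdot)$ vanishes at $t_0$ to order $d\ge2$. Thus only $t_0=0$ contributes to $\nabla_tD(0,0)$, and the same calculation applies. ∎

Define

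$$F_0(\theta)=c\cdot V(\theta)^{-1}C_h(\theta),\qquad F_1(\theta)=-i\nabla_t\{c\cdot\mathbf A_\theta(t)^{-1}\mathbf B_\theta(t)\}\big|_{t=0},$$

and $K(\theta,\theta')=\mathbf E[(c\cdot\delta_\theta)(c\cdot\delta_{\theta'})]$. By polarization,

$$c\cdot C_h(\theta)=\mathbf E[u\,c\cdot s_\theta]+\tfrac12c^T\{\Sigma(\theta)+\Sigma\}c-\tfrac12K(\theta,\theta).\tag{13}$$

**Lemma 6:** *In the rough case,*

$$\mathrm{Cov}(H,T_W)=\mathbf Eh^2-\tfrac12\mathbf EK(\zeta_W,\zeta_W)+o(\varepsilon).\tag{14}$$

*In the smooth case,*

$$\mathrm{Cov}(H,T_W)=\mathbf Eh^2+v_WT_{\rm Var}+o(1/M),\tag{15}$$

$$T_{\rm Var}=\mathbf E[hu_1]+\nabla F_0(0)\cdot b_\rho+\tfrac12\mathrm{tr}\{\Sigma\nabla^2F_0(0)\}+\mathrm{div}\,F_1(0).\tag{16}$$

*The derivatives are Taylor coefficients. For $c=0$, only the first term of (16) is present.*

*Proof.* For $c=0$ this is (2). Otherwise, expand in $t$:

$$q=q(\theta,0)+q_1(\theta)\,it+q_2(\theta)[t,t]+\tilde O(M^{-3/2}).$$

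The coefficients are bounded, and we claim that $q_j(\theta)-q_j(0)=O(\sqrt{\omega(|\theta|)})$.

If $G=\mathbb R^d$, the only factors that may fail to be Lipschitz in $\theta$ are the moments $\mathbf E[h\,s_\theta^{\otimes k}]$, and Cauchy–Schwarz gives the claim. If $G\ne\mathbb R^d$, then $\omega(t)\asymp t$ by Lemma 4. The indicators defining $h_\theta$ and $h_0$ differ on a $Y$-interval of length $O(|\theta|)$. Hence $|h_\theta-h_0|\le C(\mathbf E[h^2|X]\,|\theta|)^{1/2}$, and the claim follows from the last expression in (7).

By (12),

$$\langle q\rangle=\langle q(\theta,0)\rangle+\langle\{q_1(\theta)-q_1(0)\}\,it\rangle+o(1/M).\tag{17}$$

*Rough case.* By (11), the second term of (17) is $O(\sqrt{\varepsilon/M})$. By (8), $q(\theta,0)$ equals $C_h(\theta)$, plus a linear function of $\theta$, plus $O(|\theta|\sqrt{\omega(|\theta|)})$. Also $C_h(\theta)-C_h(0)=O(\sqrt{\omega(|\theta|)})$. Use (9) for the constant term and (11) for the rest:

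$$\langle q\rangle=\mathbf EC_h(\zeta_W)+O(\sqrt{\varepsilon/M}).$$

The error is $o(\varepsilon)$ because $M\varepsilon\to\infty$. By (C4) and the smoothness of $\Sigma(\theta)$, averaging the first two terms of (13) over $\zeta_W$ changes their value at zero by $O(1/M)$. Adding (2) gives (14).

*Smooth case.* Now $G=\mathbb R^d$ by Lemma 4, and $s_\theta$ and $s_\theta s_\theta^T$ are differentiable in $L^2$. So $C_h$ and $F_1$ are differentiable at zero, and $K(\theta,\theta)$ is a quadratic form plus $o(|\theta|^2)$. By (13) and (C4), $F_0$ has a second order expansion. From (9), (11) and the proof of Lemma 5,

$$\langle F_0\rangle=F_0(0)+v_W\big[\nabla F_0(0)\cdot b_\rho+\tfrac12\mathrm{tr}\{\Sigma\nabla^2F_0(0)\}\big]+o(1/M).$$

By (10), $q_1(\theta)^Tc=\kappa F_1(\theta)+O(1/M)$. By (11), the second term of (17) thus contributes $v_W\,\mathrm{div}\,F_1(0)+o(1/M)$ in direction $c$. Adding (2) gives (15). ∎

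### A7. Difference Between Bagged and Raw Variances

Put $R_W=T_W-T(F)-M^{-1}\sum W_ih(Z_i)$. Since $\mathbf EW_i=M/N$, we have $T^{bag}=T(F)+H/N+\mathbf E_WR_W$. Therefore

$$\mathrm{Var}(T^{bag})=-\frac{\mathbf Eh^2}N+\frac2N\,\mathbf E_W\mathrm{Cov}(H,T_W|W)+\mathrm{Var}(\mathbf E_WR_W).\tag{18}$$

Lemma 6 supplies the middle term. For the last term, let $W'$ be a second weight vector, with total $M'$ and linear term $L'$. Given the weights, for $i\ne j$,

$$\mathbf E\big[\delta_{L^{(i)}}(Z_i)\,\delta_{L'^{(j)}}(Z_j)^T\big]=\mathbf E\big[(\delta_{L^{(i)}}-\delta_{L^{(ij)}})(Z_i)\;(\delta_{L'^{(j)}}-\delta_{L'^{(ij)}})(Z_j)^T\big].\tag{19}$$

Indeed, each added term vanishes on integrating over $Z_i$ or over $Z_j$.

**Rough case.** By (2), (3) and Lemma 2, $R_W=c\cdot\Gamma_W+o_{L^2}(\sqrt{\varepsilon/M})$. By Lemma 1, the bagged remainder has variance $o(\varepsilon/N)$.

Let $W'$ be independent of $W$. It may come from the same scheme, or from the other mode with $g'/g\to1$. The $\Gamma_W$ have conditional mean zero, so

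$$\mathrm{Cov}(c\cdot\mathbf E_W\Gamma_W,\;c\cdot\mathbf E_{W'}\Gamma_{W'})=\mathbf E[(c\cdot\Gamma_W)(c\cdot\Gamma_{W'})].$$

Consider first the off-diagonal terms. In (19), condition on all observations other than $Z_i$ and $Z_j$. The first factor has an envelope that depends only on $Z_i$ and has mean $O(W_j/M)$. The second has an envelope that depends only on $Z_j$ and has mean $O(W_i'/M')$. So these terms total at most

$$C(MM')^{-2}\sum_{i\ne j}\mathbf E[W_iW_j]\,\mathbf E[W_i'W_j']\le CN^{-2}=o(\varepsilon/N).$$

The diagonal terms total $\mathbf E\sum_iW_iW_i'\,K(L^{(i)},L'^{(i)})/(MM')$. Hoeffding's inequality, which holds for both modes, gives w.o.p.

$$\sum W_iW_i'/(MM')=1/N+\tilde O(M^{-3/2}).$$

Let $\zeta_1,\zeta_2$ be jointly Gaussian and centered, each with covariance $v\Sigma$ and with cross-covariance $\Sigma/N$. For good weights satisfying the last display, apply the central limit theorem along any subsequence on which $1/(1+g)$ converges. It shows that $v^{-1/2}(L^{(i)},L'^{(i)})$ and $v^{-1/2}(\zeta_1,\zeta_2)$ have the same limit law. Both have bounded fourth moments.

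Since $\|\delta_\theta-\delta_{\theta'}\|_2^2\le C\omega(|\theta-\theta'|)$, (1) shows that the functions $K(\sqrt v\,z,\sqrt v\,z')/\varepsilon$ are equicontinuous on compact sets and have uniformly quadratic growth. Hence, uniformly in $i$ and in these weights,

$$\mathbf E[K(L^{(i)},L'^{(i)})\,|\,W,W']=\mathbf EK(\zeta_1,\zeta_2)+o(\varepsilon).$$

As $\mathbf E\sum W_iW_i'/(MM')=1/N$, we conclude that

$$\mathrm{Cov}(\mathbf E_WR_W,\mathbf E_{W'}R_{W'})=\{\mathbf EK(\zeta_1,\zeta_2)+o(\varepsilon)\}/N.\tag{20}$$

The same equicontinuity lets us replace $\zeta_W$ by $\zeta_1$ in (14). Then (18) becomes

$$N\,\mathrm{Var}(T^{bag})=\mathbf Eh^2-\tfrac12\mathbf E\{c\cdot(\delta_{\zeta_1}-\delta_{\zeta_2})\}^2+o(\varepsilon).$$

Replacing $\delta$ by $s$ costs $O(v)=o(\varepsilon)$. Substitute $r=Y-X\cdot\zeta_1$, and replace $f(r+X\cdot\zeta_1|X)$ by $f(r|X)$ at a cost of $O(\varepsilon/\sqrt M)$. Since $\zeta_1-\zeta_2\sim\mathcal N(0,2g\Sigma/N)$, we obtain

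$$N\,\mathrm{Var}(T^{bag})=\mathbf Eh^2-\mathcal R(g/N)+o(\varepsilon).$$

For the raw statistic this reads $N\,\mathrm{Var}(T)=\mathbf Eh^2+o(\omega(N^{-1/2}))$. For $g\ge g_0$ we have $\omega(N^{-1/2})\le C\varepsilon$ and $\varepsilon\asymp\mathcal R(g/N)$. This proves the rough case of Proposition 2. Applying (20) to the three pairings of the two modes proves the rough case of Proposition 5.

**Smooth case.** For $c\neq0$, put $\delta^\circ_\theta=\delta_\theta+\{XX^T\rho''(Y)-I\}\theta$, which has mean zero. Continuity of translation in $L^2$ gives

$$\|\delta_\theta^\circ-\delta_{\theta'}^\circ\|_2\le|\theta-\theta'|\;\iota(|\theta|+|\theta'|),$$

where $\iota$ is bounded and $\iota(0+)=0$. Expand the second moment of $M^{-1}\sum W_i\delta^\circ_{L^{(i)}}(Z_i)$. The diagonal part is $o(M^{-2})$. So is the off-diagonal part, by Cauchy–Schwarz and (19), applied to $\delta^\circ$ with $W'=W$. Thus

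$$\Gamma_W=-M^{-2}\sum_{i\ne j}W_iW_j\{X_iX_i^T\rho''(Y_i)-I\}\,s_0(Z_j)+o_{L^2}(1/M).$$

The diagonal part of $Q(L)$ has variance $O(M^{-3})$, and $\varepsilon\asymp1/M$. By (3) and Lemma 2 (or by (3) alone if $c=0$), there is a fixed square integrable degenerate kernel $h_2$ with

$$R_W=\text{const}(W)+M^{-2}\sum_{i\ne j}W_iW_j\,h_2(Z_i,Z_j)+o_{L^2}(1/M).$$

In both modes, $\mathbf E[W_iW_j]/M^2=N^{-2}\{1+O(1/M)\}$. By Lemma 1,

$$\mathrm{Var}\Big(\mathbf E_WR_W-N^{-2}\sum_{i\ne j}h_2(Z_i,Z_j)\Big)=o(v/N).$$

This proves the smooth case of Proposition 5. It also gives $\mathrm{Var}(\mathbf E_WR_W)=C_0/N^2+o(v/N)$, with $C_0$ independent of the scheme. By (15) and (18),

$$\mathrm{Var}(T^{bag})=\frac{\mathbf Eh^2}N+\frac{2(1+g)T_{\rm Var}+C_0}{N^2}+o\Big(\frac{1+g}{N^2}\Big).$$

Subtracting the case $g=0$ completes the proof of Proposition 2. ∎

### A8. Difference Between Bagged and Raw Squared Bias

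By (2) and Lemma 5, for good $W$ the conditional bias of $T_W$ is $O(1/M)$. Under (C5) it equals $v_Wb+o(1/M)$. Averaging over $W$ gives $\mathrm{Bias}(T^{bag})=O(v)$ in general, and $v\{b+o(1)\}$ under (C5). Square this, subtract the case $g=0$, and use $(1+g)^2-1=g^2+2g$. This proves Proposition 3. ∎
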